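\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Self-avoiding infinitesimally helicoidal motions of oriented geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Move an oriented geodesic of the three dimensional space form of curvature
$\kappa$ so that its velocity is always that of a helicoidal motion with angular
speed $\alpha$, where $\alpha\neq 0$ and $\alpha^2\neq\kappa$. Anarella and Salvai
proved that every position can be reached in this way. We ask what happens if
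the geodesic may not pass twice through any point. Two geodesics at positive
distance can still be joined in $\R^3$ and in $H^3$. In $S^3$ they can be joined
exactly when they are linked in the sense determined by $\alpha$. In $\R^3$ the
new condition imposes a strong restriction on motions defined for all times:
the direction of the line either stays in a closed hemisphere or is periodic.

If, in addition, the center of such a motion does not slide along the line, then
either all the lines meet a fixed ball or the motion repeats itself up to a
translation. The latter is forced as soon as two nonparallel positions are more
than $\pi/|\alpha|$ apart, and this constant is sharp. It follows that a
connected, properly embedded ruled surface of negative curvature in $\R^3$ which
is locally isometric to a minimal surface is isometric to a helicoid and
invariant under a translation. These surfaces form an infinite dimensional
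family.
\end{abstract}

\section{Introduction}

Fix $\alpha\neq 0$. When a straight line rises with unit speed along a
perpendicular axis and turns around it with angular speed $\alpha$, it sweeps the
helicoid
\[
(r,t)\mapsto te_3+r\left(\cos(\alpha t)\,e_1+\sin(\alpha t)\,e_2\right).
\]
The same motion makes sense in $\R^3$, $S^3$ and $H^3$, the space forms of
curvature $\kappa=0,1,-1$. It defines a curve, called $\alpha$-helicoidal, in
the manifold $\mathcal G_\kappa$ of oriented geodesics. Following Anarella and
Salvai \cite{AS}, a smooth curve in $\mathcal G_\kappa$ is
\textbf{$\alpha$-admissible} if each of its velocities is a velocity of some
$\alpha$-helicoidal curve. They proved that any two oriented geodesics can be
joined by a piecewise $\alpha$-admissible curve if and only if
$\alpha^2\neq\kappa$.

The Euclidean helicoid also has a global property which admissibility does not
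record: its generating line never returns to a point that it has already
visited. Which admissible motions share this property, and where can they take a
geodesic?

\begin{definition}
A curve $\Gamma$ in $\mathcal G_\kappa$ is \textbf{self-avoiding} if the
geodesics $\Gamma(s)$ and $\Gamma(t)$ are disjoint whenever $s\neq t$.
\end{definition}

Section \ref{S2} contains two answers. Theorem \ref{join} determines, for
$\alpha^2\neq\kappa$, which geodesics at positive distance can be joined by a
self-avoiding $\alpha$-admissible curve. There is no obstruction in $\R^3$ or
$H^3$, and in $S^3$ the only one is the linking number. Theorem \ref{dichotomy}
concerns Euclidean motions defined for all times. Although admissible curves
depend on arbitrary functions, the direction of a self-avoiding one must be
periodic, unless it stays in a closed hemisphere.

In Section \ref{S3} we study the Euclidean motions whose center does not slide
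along the moving line. The surfaces they sweep are obtained by bending the
helicoid isometrically while keeping its rulings straight. Our main result,
Theorem \ref{main}, says that a self-avoiding motion of this kind, defined for
all times, either has all its lines meeting a fixed ball or repeats itself up to
a translation. It gives the sharp distance that forces the second alternative,
and shows that the helicoid has the longest translation period. Catalan's
classical theorem states that the helicoid is the only nonplanar ruled minimal
surface. Corollary \ref{Catalan} tells what remains of it, for properly embedded
surfaces of negative curvature, when one only assumes that the metric is locally
that of a minimal surface.

The local theory of motions without sliding is known. Their lines are the
binormals of curves of constant torsion, a subject that goes back to Koenigs
\cite{Koenigs}. De Carvalho, Domingos and Santos \cite{CDS} proved that they
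sweep exactly the nondevelopable ruled surfaces satisfying Ricci's condition.
Curves of constant torsion are very flexible: Weiner \cite{Weiner} found closed
ones, and Ghomi and Raffaelli \cite{GR} proved an $h$-principle and realized
every knot type. By contrast, we show that the binormal lines of a closed curve
of nonzero constant torsion are never pairwise disjoint (Proposition
\ref{closed}). Disjoint geodesics have been studied globally in the case when
they fill the whole space \cite{GW,Salvai,Harrison}. We borrow some ideas from
that theory, and indicate them where they are used.

\section{Self-avoiding $\alpha$-admissible curves\label{S2}}

Throughout the article $\alpha\neq0$ and curves are of class $C^\infty$. We write
$\mathcal L=\mathcal G_0$, and $[r\mapsto q+rv]$ denotes the oriented line through
$q$ with unit direction $v$. Two lines are called parallel if their directions
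agree up to sign.

As in \cite[Proposition 12]{AS}, we identify $\mathcal G_1$ with $S^2\times S^2$.
The pair $(x,y)$ of unit imaginary quaternions corresponds to the great circle
$\{q\in S^3\mid qy\bar q=x\}$, suitably oriented. We denote the distance in $S^2$
by $d$.

\begin{theorem}\label{join}
Suppose that $\alpha\neq0$ and $\alpha^2\neq\kappa$, and let
$\ell_1,\ell_2\in\mathcal G_\kappa$ be at positive distance from each other.

\emph{a)} If $\kappa=0$ or $\kappa=-1$, there is a self-avoiding
$\alpha$-admissible curve from $\ell_1$ to $\ell_2$. For $\kappa=0$ it can be taken
to be an arc of a real analytic one defined on all of $\R$.

\emph{b)} If $\kappa=1$ and $\ell_j=(x_j,y_j)$, such a curve exists if and only if
\begin{equation}\label{linking}
\alpha\left(d(x_1,x_2)-d(y_1,y_2)\right)>0.
\end{equation}
\end{theorem}

The circles $(x_1,y_1)$ and $(x_2,y_2)$ meet exactly when some rotation takes
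$y_1,y_2$ to $x_1,x_2$, that is, when $d(x_1,x_2)=d(y_1,y_2)$ (see \cite{GW}). So
(\ref{linking}) selects one of the two components of the set of disjoint pairs,
or equivalently, one of the two possible linking numbers.

The Euclidean counterpart of the linking number is the sign of the
\textbf{mutual moment} of two lines $\ell_j=[r\mapsto q_j+rv_j]$,
\[
\mu(\ell_1,\ell_2)=\ip{v_1\times v_2}{q_2-q_1}.
\]
It is symmetric, and its absolute value is $|v_1\times v_2|$ times the distance
between the lines. Hence, for disjoint lines, it vanishes if and only if they are
parallel.

\begin{theorem}\label{dichotomy}
Let $\Gamma:\R\to\mathcal L$ be a self-avoiding $\alpha$-admissible curve and let
$v(t)$ be the direction of $\Gamma(t)$. Then exactly one of the following holds.

\emph{a)} $\alpha\,\mu(\Gamma(s),\Gamma(t))\geq0$ for all $s,t$, and the image of
$v$ lies in a closed hemisphere.

\emph{b)} There exists $L>0$ such that $v(t+L)=-v(t)$ for all $t$, and $\Gamma(s)$
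is parallel to $\Gamma(t)$ only if $t-s\in L\mathbb Z$.
\end{theorem}

Both cases occur; see Subsection \ref{Examples}.

\subsection{Admissible curves in the three space forms}

An orientation reversing isometry changes $\alpha$ into $-\alpha$, so in the
proofs we may suppose that $\alpha>0$.

By \cite[Corollary 18]{AS}, a curve $\Gamma(t)=[r\mapsto q(t)+rv(t)]$ in
$\mathcal L$ is $\alpha$-admissible if and only if
\begin{equation}\label{adm}
|v'|=|\alpha|\qquad\text{and}\qquad\ip{q'}{v\times v'}=\alpha .
\end{equation}
The \textbf{center} of the motion is the striction point
$p=q-\alpha^{-2}\ip{q'}{v'}v$. It depends neither on the choice of $q$ nor on the
sign of $v$. Since $p'\perp v'$, we have
\begin{equation}\label{center}
p'=\tfrac1\alpha\,v\times v'+\sigma v
\end{equation}
for a function $\sigma$, which we call the \textbf{sliding speed}. After a
similarity and a linear change of time we may, and will, \emph{take $\alpha=1$ in
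all proofs concerning $\R^3$}.

By \cite[Proposition 13]{AS}, a curve $(x,y)$ in $\mathcal G_1$ is
$\alpha$-admissible if and only if
\begin{equation}\label{admS}
|x'|=|1+\alpha|\qquad\text{and}\qquad|y'|=|1-\alpha| .
\end{equation}

For $H^3$ we use the upper half space, and describe an oriented geodesic by its
endpoints $\zeta_+,\zeta_-\in\mathbb C\cup\{\infty\}$. The complex quadratic form
\[
Q=-\frac{4\,d\zeta_+\,d\zeta_-}{(\zeta_+-\zeta_-)^2}
\]
is invariant under $PSL(2,\mathbb C)$. The isotropy group of a geodesic multiplies
the two components of a tangent vector by $k$ and $1/k$, with $k\in\mathbb C^*$
arbitrary. Hence each nonzero level set of $Q$ is a single orbit. The
$\alpha$-admissible vectors also form a single orbit, that of the velocity of the
helicoidal curve $\zeta_\pm(t)=\pm e^{(1+i\alpha)t}$. Therefore $\Gamma$ is
$\alpha$-admissible if and only if
\begin{equation}\label{admH}
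Q(\Gamma')=(1+i\alpha)^2 .
\end{equation}

\subsection{The sign of the mutual moment}

Let $\Gamma$ be a $1$-admissible curve in $\mathcal L$, defined on an interval $I$,
with direction $v$ and center $p$. We set
\[
N=v\times v',\qquad m=p\times v,\qquad F(s,t)=\mu(\Gamma(s),\Gamma(t)).
\]
The pair $(v,m)$ determines the line, and $|m|$ is its distance to the origin. We
have
\begin{equation}\label{F}
F(s,t)=-\ip{v(s)}{m(t)}-\ip{v(t)}{m(s)}=\ip{v(t)-v(s)}{m(t)-m(s)}.
\end{equation}
By (\ref{center}), $\ip{v'}{m'}=1$. So, locally uniformly near the diagonal,
\begin{equation}\label{diagonal}
F(s,t)=(t-s)^2+O(|t-s|^3).
\end{equation}

The next lemma is the source of all the periodicity statements in this article.

\begin{lemma}\label{sign}
Let $I$ be open and $0<T\leq\infty$. Suppose that $\Gamma(s)$ and $\Gamma(t)$ are
disjoint for all $(s,t)$ in $U=\{(s,t)\in I^2\mid 0<t-s<T\}$. Let $S$ be the set
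of points of $U$ in every neighborhood of which $F$ takes both signs.

\emph{a)} $S$ is a union of whole segments $\{(s,t)\in U\mid t-s=L\}$. Near each
point of such a segment, $F$ is positive on one side and negative on the other.

\emph{b)} Let $\Lambda$ be the set of values of $t-s$ on $S$. For each
$L\in\Lambda$ there is $\varepsilon=\pm1$ such that $v(t+L)=\varepsilon v(t)$
whenever $t,t+L\in I$. If $\Lambda$ is not empty, it has a least element.

\emph{c)} $F$ does not take both signs on a connected subset of $U\setminus S$. In
particular, $F\geq0$ for $0<t-s<\min\Lambda$, and $F\geq0$ on $U$ if $\Lambda$ is
empty.
\end{lemma}

\begin{proof}
In $U$, the zeros of $F$ are the points where $v(t)=\pm v(s)$. Let $(s_0,t_0)$ be
one of them, with $v(t_0)=\varepsilon v(s_0)$. The function
\[
G(s,t)=\ip{\varepsilon v(t)-v(s)}{v'(s_0)}
\]
satisfies $\partial_sG(s_0,t_0)=-1$. Hence, in a suitable small rectangle around
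this point, the zero set of $G$ is a smooth graph $s=\lambda(t)$. The graph
contains all the zeros of $F$ in the rectangle, and its complement there has two
components. In particular, the zero set of $F$ has empty interior.

If $(s_0,t_0)\in S$, then $F$ has opposite signs on the two components. So $S$
coincides with the graph inside the rectangle, and
$v(\lambda(t))=\varepsilon v(t)$. Since $v$ has unit speed, $\lambda'\equiv1$ or
$\lambda'\equiv-1$. As $S$ is closed in $U$, it is a union of maximal segments of
$U$ of slope $\pm1$. A maximal segment of slope $-1$ ends at a point of the
diagonal of $I^2$, and so it cannot lie in $S$, by (\ref{diagonal}). This proves
(a) and the first part of (b). The set $\Lambda$ is closed in the range of $t-s$ on
$U$, and by (a) and (\ref{diagonal}) it does not accumulate at $0$. This completes
(b).

Each point of $U\setminus S$ has a neighborhood where $F\geq0$ or one where
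$F\leq0$, but not both. Together with (\ref{diagonal}), this gives (c).
\end{proof}

By (\ref{F}), the inequality $F\geq0$ says that $m$ is an expansive infinitesimal
motion of the spherical curve $v$. The following proof is a simple case of the
equilibrium stress argument used for such motions in \cite{CDR}.

\begin{lemma}\label{hemisphere}
Suppose that $F\geq0$ on $I^2$ and that any two lines of $\Gamma$ are disjoint or
equal. If $\sum\lambda_iv(t_i)=0$ with all $\lambda_i>0$, then the lines
$\Gamma(t_i)$ are parallel. Moreover, $v(I)$ lies in a closed hemisphere.
\end{lemma}

\begin{proof}
By (\ref{F}),
\[
\sum_{i,j}\lambda_i\lambda_jF(t_i,t_j)
=-2\Big\langle\sum_i\lambda_iv(t_i),\sum_j\lambda_jm(t_j)\Big\rangle=0 .
\]
Thus every $F(t_i,t_j)$ vanishes and the lines are parallel. Now choose
$v(t_1)\neq\pm v(t_2)$. By what we have just shown, $-v(t_1)-v(t_2)$ is not in the
convex cone generated by $v(I)$. So this cone is not all of $\R^3$, and therefore
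it lies in a closed half space.
\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
The alternatives exclude each other by Lemma \ref{hemisphere}, since (b) gives
$v(s)+v(s+L)+v(t)+v(t+L)=0$ for all $s,t$. We apply Lemma \ref{sign} with
$T=\infty$. If $\Lambda$ is empty, (a) holds by Lemma \ref{hemisphere}. Suppose then
that $\Lambda$ is not empty, and let $L=\min\Lambda$.

Call $T>0$ a period if $v(t+T)=\varepsilon_Tv(t)$ for all $t$, with
$\varepsilon_T=\pm1$. All the elements of $\Lambda$ are periods. Let $h=\ip pN$. For
a period $T$ we have $N(t+T)=N(t)$, and we put
\[
D(t)=p(t+T)-p(t),\qquad g_T(t)=h(t+T)-h(t)=\ip{D(t)}{N(t)}.
\]
By (\ref{center}), $D'$ is a multiple of $v$, and so $g_T'=\ip D{N'}$. Now,
\[
\varepsilon_TF(t-\tau,t+T)=F(t-\tau,t)+\ip{v(t-\tau)\times v(t)}{D(t)}
\]
and $v(t-\tau)\times v(t)=\tau N(t)-\frac12\tau^2N'(t)+O(\tau^3)$. Using
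(\ref{diagonal}) we obtain
\begin{equation}\label{expansion}
\varepsilon_TF(t-\tau,t+T)=\tau g_T(t)+\tau^2\left(1-\tfrac12g_T'(t)\right)+O(\tau^3).
\end{equation}

By Lemma \ref{sign}, $F(t-\tau,t+L)$ has the sign of $-\tau$ for small $\tau$. Hence
$\varepsilon_Lg_L\leq0$ everywhere. A zero of $g_L$ would then be a critical point
of $g_L$, and at such a point (\ref{expansion}) would not change sign with $\tau$.
Therefore
\begin{equation}\label{strict}
\varepsilon_L\left(h(t+L)-h(t)\right)<0\qquad\text{for all }t.
\end{equation}
In particular $h$ has no maximum, so it is not a periodic function.

If there were a period $T<L$, the left hand side of (\ref{expansion}) would not
change sign at $\tau=0$, for any $t$. Then $g_T\equiv0$ and $h$ would be periodic.
So $L$ is the least period. Since positive differences of periods are periods,
all periods are multiples of $L$. By Lemma \ref{sign}, it follows that $F\leq0$ for
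$L<t-s<2L$.

Suppose that $\varepsilon_L=1$. Then $g_{2L}(t)=g_L(t)+g_L(t+L)<0$, and
(\ref{expansion}) gives $F(t-\tau,t+2L)>0$ for small $\tau<0$. This contradicts the
previous paragraph. Thus $v(t+L)=-v(t)$.

Finally, suppose that $v(t)=\pm v(s)$ with $s<t<s+L$. The function
$F(\cdot,t)$ is nonnegative on $(t-L,t+L)$ and vanishes at $s$ and $s+L$, so these
are critical points. Its derivative at a point $a$ with $v(a)=\pm v(t)$ is
$\mp\ip{N(a)}{p(t)-p(a)}$. Hence $h(s)=\ip{N(s)}{p(t)}=h(s+L)$, contradicting
(\ref{strict}).
\end{proof}

From now on we write $c(\theta)=\cos\theta\,e_1+\sin\theta\,e_2$.

\medskip

\begin{proof}[Proof of Theorem \ref{join}]
\emph{The Euclidean case.} We use lines that meet a fixed axis. Let
\[
w(\theta,u)=\frac{c(\theta)+\sinh u\;e_3}{\cosh u}.
\]
Given an analytic function $u$ with $u(\theta+\pi)=-u(\theta)$, consider the lines
through $z(\theta)e_3$ with direction $v(\theta)=w(\theta,u(\theta))$, where
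\[
z(\theta)=\int_0^\theta\left(1+u'^2\right).
\]
Both $|v'|^2$ and $\ip{z'e_3}{v\times v'}$ equal $(1+u'^2)/\cosh^2u$. By
(\ref{adm}), taking the arc length of $v$ as parameter we get an analytic
$1$-admissible curve defined on $\R$. It is self-avoiding. Indeed, two of its lines
cross the axis at different points, and either they lie in different planes
through the axis or they are parallel.

It remains to choose the axis and the function $u$. Let $v_j$ be the direction of
$\ell_j$, and let $o_j\in\ell_j$ be points realizing the distance $\delta>0$ between
the lines. For large $R$, take positively oriented coordinates with origin
$o_1-Rv_1$ in which $o_2=He_3$, where $H=\sqrt{R^2+\delta^2}$. After a rotation about
the third axis,
\[
v_1=w(0,u_1),\qquad v_2=w(\theta_2,u_2),\qquad 0<\theta_2\leq2\pi,
\]
where $\sinh u_1=R/\delta$ and $\tanh u_2=\ip{v_1}{v_2}\tanh u_1$. Thus
$|u_2|\leq u_1=O(\log R)$.

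There is $B=O(\log R)$ such that $u_o(\theta)=u_1\cos\theta+B\sin\theta$ satisfies
$u_o(\theta_2)=u_2$. Indeed, if the lines are parallel, then $(\theta_2,u_2)$ is
$(2\pi,u_1)$ or $(\pi,-u_1)$, and $B=0$ works. Otherwise $u_2$ stays bounded and
$\cos\theta_2=\ip{v_1}{v_2}\cosh u_2/\cosh u_1$ tends to $0$, so that
$|\sin\theta_2|\to1$. We can therefore fix $R$ so large that
$\int_0^{\theta_2}(1+u_o'^2)<H$. Let
\[
u(\theta)=u_o(\theta)+\lambda\sin^2\theta\,\sin(\theta-\theta_2).
\]
Then $u(0)=u_1$ and $u(\theta_2)=u_2$ for all $\lambda$, and $z(\theta_2)\to\infty$ as
$\lambda\to\infty$. For some $\lambda$ we have $z(\theta_2)=H$, and the corresponding
curve joins $\ell_1$ to $\ell_2$.

\smallskip

\emph{The hyperbolic case.} Here we use fast oscillations, as in convex
integration \cite{Gromov}. Let $\delta>0$ be the distance between the geodesics and
take their common perpendicular as the vertical axis. We may suppose that their
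endpoints are $\pm1$ and $\pm e^{\delta+i\theta}$. Adding a multiple of $2\pi$ to
$\theta$, we may also suppose that $\theta\geq\alpha\delta$. Let
$\beta=\arctan\alpha\in(0,\pi/2)$. For $0\leq\lambda<\pi/2-\beta$ and $j\in\mathbb N$
define, on $[0,\delta]$,
\[
\theta_\pm(t)=\int_0^t\tan\left(\beta\pm\lambda\sin\frac{2\pi j\tau}{\delta}\right)d\tau,
\qquad\zeta_\pm(t)=\pm e^{t+i\theta_\pm(t)} .
\]
The numbers $\theta_+(\delta)$ and $\theta_-(\delta)$ coincide and do not depend on $j$.
Their common value is $\alpha\delta$ for $\lambda=0$. It tends to $\infty$ as
$\lambda\to\pi/2-\beta$, because the integrands are uniformly bounded below and
their limit is not integrable. Fix $\lambda$ such that this value is $\theta$.

The difference $\theta_+-\theta_-$ vanishes at the multiples of $\delta/j$, and its
derivative is bounded independently of $j$. So $|\theta_+-\theta_-|<\pi$ for large
$j$. Then $\Gamma=(\zeta_+,\zeta_-)$ is a curve in $\mathcal G_{-1}$ from $\ell_1$ to
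$\ell_2$, and
\[
Q(\Gamma')=\frac{(1+i\theta_+')(1+i\theta_-')}{\cos^2\left((\theta_+-\theta_-)/2\right)}
\]
has argument $2\beta$. By (\ref{admH}), a reparametrization of $\Gamma$ is
$\alpha$-admissible. It is self-avoiding, since $\Gamma(t)$ lies in the Euclidean
hemisphere of radius $e^t$ centered at $0$.

\smallskip

\emph{The spherical case.} Interchanging the factors if necessary, we suppose that
$\alpha>0$. Let $\rho=|1-\alpha|/(1+\alpha)\in(0,1)$. By (\ref{admS}), up to a linear
change of time, admissibility means that $|x'|=1$ and $|y'|=\rho$. The function
$d(x(s),x(t))-d(y(s),y(t))$ is then positive for small $t-s>0$. So the curve is
self-avoiding if and only if this function is positive for all $s<t$. This proves
that (\ref{linking}) is necessary.

Conversely, suppose that $a=d(x_1,x_2)$ is greater than $b=d(y_1,y_2)$. If
$b\leq\rho a$, it suffices to take a minimizing geodesic $x:[0,a]\to S^2$ from $x_1$ to
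$x_2$ and any curve $y:[0,a]\to S^2$ of constant speed $\rho$ from $y_1$ to $y_2$.

If $b>\rho a$, let $T=b/\rho$ and let $y:[0,T]\to S^2$ be the minimizing geodesic from
$y_1$ to $y_2$. Since $\rho T<a<T$, there is a smooth function
$\eta:[0,T]\to[0,\arccos\rho)$, vanishing near both ends, with $\int_0^T\cos\eta=a$.
In polar coordinates $(r,\theta)$ centered at $x_1$, define $x$ by
\[
r(0)=0,\qquad r'=\cos\eta,\qquad\theta'=\sin\eta/\sin r,
\]
choosing $\theta(0)$ so that $x(T)=x_2$. This is a smooth unit speed curve, and for
$s<t$ we have $d(x(s),x(t))\geq r(t)-r(s)>\rho(t-s)=d(y(s),y(t))$.
\end{proof}

\section{Euclidean motions without sliding\label{S3}}

We say that an $\alpha$-admissible curve in $\mathcal L$ is \textbf{without sliding}
if $\sigma\equiv0$. By (\ref{center}), it is then determined up to a translation by
its direction $v$, an arbitrary spherical curve of speed $|\alpha|$, through
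\begin{equation}\label{torsion}
p=\frac1\alpha\int v\times v'.
\end{equation}
This is the classical formula for a curve of constant torsion $\alpha$ with binormal
$\pm v$ (we allow its curvature to vanish). The swept surface
\[
\phi(r,t)=p(t)+rv(t)
\]
is an immersion with induced metric $dr^2+(1+\alpha^2r^2)\,dt^2$, which is the metric
of the helicoid.

\begin{theorem}\label{main}
For a self-avoiding $\alpha$-admissible curve $\Gamma:\R\to\mathcal L$ without
sliding, the following conditions are equivalent.

\emph{a)} The swept surface $\phi:\R^2\to\R^3$ is a proper embedding.

\emph{b)} No ball meets all the lines of $\Gamma$.

\emph{c)} Two nonparallel lines of $\Gamma$ are at distance greater than
$\pi/|\alpha|$.

\emph{d)} There exist $L>0$ and a vector $P\neq0$ such that, for all $t$,
\[
v(t+L)=-v(t)\qquad\text{and}\qquad p(t+L)=p(t)+P.
\]
If they hold and $L$ is the least number as in \emph{(d)}, then
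$|P|\leq\pi/|\alpha|$, with equality only if $\Gamma$ is $\alpha$-helicoidal. The
constant $\pi$ in \emph{(c)} cannot be replaced by a smaller one.
\end{theorem}

Proposition \ref{criterion} describes all the curves satisfying these conditions,
and Example \ref{periodic} exhibits an infinite dimensional family of them.

\begin{corollary}\label{Catalan}
Let $\Sigma\subset\R^3$ be a connected, properly embedded smooth surface without
boundary, smoothly foliated by straight lines. Suppose that $\Sigma$ has negative
curvature and is locally isometric to a minimal surface of $\R^3$. Then $\Sigma$ is
isometric to a helicoid, of angular speed $\alpha$ say, and is invariant under a
nonzero translation of length at most $\pi/|\alpha|$.
\end{corollary}

\subsection{How far the line can travel}

The key step is the following estimate, in which sliding is allowed.

\begin{proposition}\label{distance}
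Let $\Gamma:[t_1,t_2]\to\mathcal L$ be a self-avoiding $\alpha$-admissible curve with
$\alpha\,\mu(\Gamma(s),\Gamma(t))\geq0$ for all $s,t$. If $\Gamma(t_1)$ and $\Gamma(t_2)$
are not parallel, then the distance between them is at most
\[
\frac\pi{|\alpha|}+\int_{t_1}^{t_2}|\sigma| .
\]
\end{proposition}

The idea is to complete an arc of $v$ to a Jordan curve. If $\gamma$ is a piecewise
smooth Jordan curve in $S^2$ and $\Omega$ is the region on its left, Stokes' theorem
gives
\begin{equation}\label{Stokes}
\oint\ip{e_3}{\gamma\times\gamma'}=2\int_\Omega x_3\,dA\leq2\pi .
\end{equation}
Since $v$ need not be injective, we first perturb it. The device is Minty's change
of variables for monotone maps \cite{Minty}. Geometrically, it amounts to viewing
lines as great circles and using the distance decreasing maps of \cite{GW}.

\begin{lemma}\label{perturb}
Let $\Gamma$ be a $1$-admissible curve with $F\geq0$. For $\epsilon>0$, let
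\[
v_\epsilon=\frac{v+\epsilon m}{\sqrt{1+\epsilon^2|m|^2}}\in S^2,\qquad
m_\epsilon=\frac{m}{\sqrt{1+\epsilon^2|m|^2}} .
\]
Then $v_\epsilon(s)=v_\epsilon(t)$ only if $\Gamma(s)=\Gamma(t)$. Moreover, for all $s,t$,
\begin{equation}\label{monotone}
\ip{v_\epsilon(t)-v_\epsilon(s)}{m_\epsilon(t)-m_\epsilon(s)}\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Define $v_{-\epsilon}$ by the same formula. By (\ref{F}), the number
$\ip{v_{-\epsilon}(s)}{v_{-\epsilon}(t)}-\ip{v_\epsilon(s)}{v_\epsilon(t)}$ is a positive
multiple of $F(s,t)$. Hence
\[
|v_{-\epsilon}(t)-v_{-\epsilon}(s)|\leq|v_\epsilon(t)-v_\epsilon(s)| .
\]
The first assertion follows because $v_\epsilon$ and $v_{-\epsilon}$ determine $v$ and
$m$. The second follows from the Cauchy--Schwarz inequality, since
$2\epsilon m_\epsilon=v_\epsilon-v_{-\epsilon}$.
\end{proof}

In the next proof we compare the heights and the directions of the lines parallel
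to a fixed plane. This is in the spirit of Harrison's parallel plane pushoff for
fibrations \cite{Harrison}.

\medskip

\begin{proof}[Proof of Proposition \ref{distance}]
Choose positively oriented coordinates in which $v(t_1)\times v(t_2)$ is a positive
multiple of $e_3$, and let $z=\ip p{e_3}$. Since $F(t_1,t_2)>0$, the distance to be
estimated is $z(t_2)-z(t_1)$.

Let $E$ be the compact set of times at which $v$ lies on the equator. It contains
$t_1$ and $t_2$. Let $t_0$ minimize $z$ on $E$, and rotate the coordinates so that
$v(t_0)=c(0)$. If $v(t)=c(\theta)$, then
\[
F(t_0,t)=\left(z(t)-z(t_0)\right)\sin\theta .
\]
This number is positive unless the two lines are parallel, and so $\sin\theta\geq0$.
Thus on $E$ we can write $v(t)=c(\theta(t))$ with $0\leq\theta(t)\leq\pi$. By the choice
of $e_3$, we have $\theta(t_1)<\theta(t_2)$.

The curves $v_\epsilon$ are injective, and $(v_\epsilon,m_\epsilon)\to(v,m)$ in the $C^1$
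topology as $\epsilon\to0$. Applying to both $v_\epsilon$ and $m_\epsilon$ a rotation that
tends to the identity, we may suppose that $v_\epsilon(t_1)$ and $v_\epsilon(t_2)$ lie on
the equator. This preserves (\ref{monotone}). Let $E_\epsilon$ be the set of times at
which $v_\epsilon$ lies on the equator. By compactness, for small $\epsilon$ we can write
$v_\epsilon=c(\theta_\epsilon)$ on $E_\epsilon$, with
$-\pi/4\leq\theta_\epsilon\leq5\pi/4$. Let $a_\epsilon$ and $b_\epsilon$ be the points of
$E_\epsilon$ where $\theta_\epsilon$ attains its minimum and its maximum, respectively.
Along a sequence $\epsilon\to0$, they converge to points $a,b\in E$, and their
longitudes converge to $\theta(a)$ and $\theta(b)$.

Follow $v_\epsilon$ from time $a_\epsilon$ to time $b_\epsilon$, backwards if necessary.
Then follow the equator from longitude $\theta_\epsilon(b_\epsilon)$ up to longitude
$\theta_\epsilon(a_\epsilon)+2\pi$. The interior of this equatorial arc misses the image
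of $v_\epsilon$, so we obtain a Jordan curve. By (\ref{Stokes}),
\[
\int_{a_\epsilon}^{b_\epsilon}\ip{e_3}{v_\epsilon\times v_\epsilon'}
\leq\theta_\epsilon(b_\epsilon)-\theta_\epsilon(a_\epsilon).
\]
Passing to the limit and using (\ref{center}), we get
\[
z(b)-z(a)\leq\theta(b)-\theta(a)+\int_{t_1}^{t_2}|\sigma|\leq\pi+\int_{t_1}^{t_2}|\sigma| .
\]

It remains to see that $z(a)\leq z(t_1)$ and $z(t_2)\leq z(b)$. For the first inequality
we may suppose that $a\neq t_1$. Then, for small $\epsilon$, the vector
$v_\epsilon(t_1)-v_\epsilon(a_\epsilon)$ is a positive multiple of $c'(\psi_\epsilon)$, where
$\psi_\epsilon$ is the average of the two longitudes. We divide (\ref{monotone}) by the
length of this vector and let $\epsilon\to0$. With $\psi=(\theta(a)+\theta(t_1))/2$, we
obtain
\[
0\leq\ip{c'(\psi)}{m(t_1)-m(a)}
=\left(z(t_1)-z(a)\right)\cos\frac{\theta(t_1)-\theta(a)}2 .
\]
Here we have used that $\ip{c'(\psi)}{m(t)}=z(t)\cos(\psi-\theta(t))$ for $t\in E$. The
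cosine is positive, since $0\leq\theta(a)\leq\theta(t_1)<\pi$. Hence $z(a)\leq z(t_1)$. The
second inequality is proved in the same way, using that
$0<\theta(t_2)\leq\theta(b)\leq\pi$.
\end{proof}

\subsection{Properly embedded motions}

Suppose that $\alpha=1$, that there is no sliding and that $v(t+L)=-v(t)$ for all $t$.
Then $p'=N$ has period $L$, and so $P=p(t+L)-p(t)$ is constant. The definition of $F$
gives
\begin{equation}\label{P}
\ip{v(s)\times v(t)}P=F(s,t)+F(t,s+L).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
If a closed ball meets all the lines, its preimage under $\phi$ is unbounded. So (a)
implies (b).

Suppose that (c) fails. Then $|F|\leq\pi$ everywhere. The curve $v$ does not lie in a
great circle, for otherwise $\Gamma$ would be helicoidal by (\ref{torsion}), and (c)
would hold. Choose $s_1,s_2,s_3$ such that the vectors $v(s_i)$ are linearly
independent. By (\ref{F}), the three functions $\ip{v(s_i)}{m(t)}$ are bounded. Hence
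$m$ is bounded and (b) fails. So (b) implies (c).

If (c) holds, Proposition \ref{distance} rules out case (a) of Theorem
\ref{dichotomy}. Therefore case (b) of that theorem holds, and $P=p(t+L)-p(t)$ is
constant. It is nonzero because $\Gamma$ is self-avoiding. This proves (d).

Assume (d). Since $\Gamma(t)$ and $\Gamma(t+L)$ are disjoint, $P\times v(t)$ never
vanishes. Hence $|m(t+jL)|=|m(t)+jP\times v(t)|$ tends to infinity with $|j|$, uniformly
for $t\in[0,L]$. As $|\phi(r,t)|\geq|m(t)|$, the injective immersion $\phi$ is proper,
and (a) follows.

Now suppose that the four conditions hold. The least $L$ in (d) is the number in
Theorem \ref{dichotomy} (b). By that theorem and (\ref{diagonal}), $F>0$ for
$0<t-s<L$. Take $P=|P|e_3$ and let $\theta(t)$ be a continuous determination of the
longitude of $v(t)$, which is never vertical. By (\ref{P}),
$\sin(\theta(t)-\theta(s))>0$ for $0<t-s<L$. Thus $\theta$ is strictly increasing and
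$\theta(L)-\theta(0)=\pi$. Consequently,
\[
|P|=\int_0^L\ip{e_3}{v\times v'}=\int_0^L\left(1-\ip v{e_3}^2\right)\theta'\leq\pi .
\]
Equality forces $v$ to run along the equator, and then $\Gamma$ is helicoidal. The
sharpness of the constant in (c) is shown in Example \ref{bounded}.
\end{proof}

\begin{proposition}\label{criterion}
The self-avoiding $\alpha$-admissible curves $\R\to\mathcal L$ without sliding that
sweep properly embedded surfaces are exactly those obtained through
\emph{(\ref{torsion})} from spherical curves $v$ of speed $|\alpha|$ such that, for some
$L>0$, $v(t+L)=-v(t)$ for all $t$ and
\[
\Big\langle v(s)\times v(t),\int_s^tv\times v'\Big\rangle>0\qquad\text{for }0<t-s<L.
\]
\end{proposition}

\begin{proof}
The inequality says that $F>0$ for $0<t-s<L$, and we have just seen that the conditions
are necessary. Conversely, if they hold, then (\ref{P}) is positive for $0<t-s<L$. For
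these $s,t$ and all integers $j\geq0$,
\[
(-1)^jF(s,t+jL)=F(s,t)+j\ip{v(s)\times v(t)}P>0,
\]
so the corresponding lines are disjoint. Also, $P$ is not a multiple of $v(s)$. Hence
$\Gamma(s)$ and $\Gamma(s+jL)$ are distinct parallel lines for $j\geq1$. Thus $\Gamma$ is
self-avoiding and satisfies (d) in Theorem \ref{main}.
\end{proof}

\subsection{Closed motions and the proof of the corollary}

By \cite[Proposition 20]{AS}, some hyperboloids of one sheet are swept by closed
admissible curves. The next proposition shows that sliding is indispensable for
this. We denote by $-\ell$ the line $\ell$ with the opposite orientation.

\begin{proposition}\label{closed}
Let $\Gamma:\R\to\mathcal L$ be an $\alpha$-admissible curve without sliding. Suppose
that, for some $T>0$ and a fixed sign, $\Gamma(t+T)=\pm\Gamma(t)$ for all $t$. Then
$\Gamma(s)$ meets $\Gamma(t)$ for some $s,t$ with $0<t-s<T$.
\end{proposition}

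\begin{proof}
Suppose the contrary and apply Lemma \ref{sign}. The center $p$ has period $T$. If
$L\in\Lambda$, then $p'=N$ has period $L$, and so $p(t+L)-p(t)$ is constant. This constant
is zero because $p$ is bounded, and then $\Gamma(t)$ meets $\Gamma(t+L)$. Hence $\Lambda$ is
empty and $F\geq0$ for $0<t-s<T$. If $\Gamma(t+T)=-\Gamma(t)$, we would have
$F(0,T-\tau)=-F(0,-\tau)<0$ for small $\tau>0$. Therefore $\Gamma$ has period $T$, and
$F\geq0$ on $\R^2$.

By Lemma \ref{hemisphere}, we may suppose that $v$ lies in the hemisphere $x_3\geq0$. By
Lemma \ref{perturb}, the curves $v_\epsilon$ are simple and closed. They converge to the
unit speed curve $v$ in the $C^2$ topology. For small $\epsilon$, let $\Omega_\epsilon$ be the
region bounded by $v_\epsilon$ that does not contain $-e_3$. It lies in a cap
$x_3\geq-\delta_\epsilon$, with $\delta_\epsilon\to0$.

The theorem of Pestov and Ionin \cite{PI} states that a smooth simple closed plane curve
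with curvature at most $1/R$ in absolute value encloses a disc of radius $R$. We apply it
after stereographic projection from $-e_3$, and conclude that the area of $\Omega_\epsilon$
is bounded below by a positive constant. Hence
$\liminf\int_{\Omega_\epsilon}x_3\,dA>0$. But by Stokes' theorem,
\[
\pm2\int_{\Omega_\epsilon}x_3\,dA=\int_0^T\ip{e_3}{v_\epsilon\times v_\epsilon'}
\longrightarrow\ip{e_3}{p(T)-p(0)}=0,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Catalan}]
Since the curvature $K$ is negative, the ruling is nowhere cylindrical and its
distribution parameter does not vanish. Since $\Sigma$ is locally isometric to a minimal
surface, it satisfies Ricci's condition $\Delta\log(-K)=4K$. By \cite[Corollary 1]{CDS}, a
nondevelopable ruled surface satisfies this condition if and only if its distribution
parameter is constant and its striction line is orthogonal to the rulings. So the leaves
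are locally the lines of an $\alpha$-admissible curve without sliding. The number $\alpha$
is the same everywhere, because $\Sigma$ is connected.

Along each leaf, $K=-\alpha^2/(1+\alpha^2r^2)^2$, where $r$ is the distance to the center.
Thus the centers form the closed one dimensional submanifold $C=\{K=-\alpha^2\}$, which
meets each leaf exactly once. It is connected, being a retract of $\Sigma$, and it is closed
in $\R^3$. So it has an arc length parametrization $p:\R\to C$, which is either injective or
periodic. Orienting the leaves continuously along $p$, we get an $\alpha$-admissible curve
$\Gamma:\R\to\mathcal L$ without sliding that sweeps $\Sigma$.

Proposition \ref{closed}, applied to the least period of $p$, excludes the periodic case.
Hence $\Gamma$ is self-avoiding, and $\phi$ is an isometry from the helicoid onto $\Sigma$. In
particular $\phi$ is a proper embedding, and Theorem \ref{main} applies.
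\end{proof}

\subsection{Examples\label{Examples}}

In the first two examples $\alpha=1$ and we start from a smooth function $f$. We consider
the curve without sliding whose direction is
\[
v(\theta)=\frac{c(\theta)+f(\theta)e_3}{\sqrt{1+f(\theta)^2}},
\]
reparametrized by arc length. By (\ref{torsion}),
\begin{equation}\label{graph}
\frac{dp}{d\theta}=\frac{e_3-fc-f'c'}{1+f^2} .
\end{equation}

\begin{example}\label{periodic}\rm
Let $f$ be any function on $\R$ with $f(\theta+\pi)=-f(\theta)$ and $f^2+f'^2<1$, for instance
$f(\theta)=\frac14\sin3\theta$. Then the swept surface is properly embedded. It is a helicoid
only if $f''+f=0$.

To see the first assertion, let $C$ be the convex set of vectors $e$ such that
$\ip e{N(t)}>0$ for all $t$. By (\ref{graph}), $C$ contains $e_3$ and all the vectors $N(t)$.
Hence it contains $p(t)-p(s)$ for $s<t$. Let $L$ be the length of $v$ over
$0\leq\theta\leq\pi$. For $e\in C$, the longitude of $v$ around $e$ is strictly increasing, and
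in time $L$ it increases by an odd multiple of $\pi$. This multiple depends continuously on
$e$, so it equals $\pi$, as it does for $e_3$. Thus $\ip e{v(s)\times v(t)}>0$ for $0<t-s<L$.
Taking $e=p(t)-p(s)$ gives the inequality in Proposition \ref{criterion}.
\end{example}

\begin{example}\label{bounded}\rm
Let $0<\theta_0<\pi$, and let $f$ be a function on $(0,\theta_0)$ with
$|f|\leq\frac12\cos(\theta_0/2)$ and with infinite variation near both ends. Then $v$ has
infinite length in both directions, so $\Gamma$ is defined on all of $\R$. We claim that
$F(s,t)>0$ for all $s\neq t$.

Given $\theta_1<\theta_2$, let $\lambda$ be the solution of $\lambda''+\lambda=0$ that agrees with
$f$ at $\theta_1$ and $\theta_2$. Between these points,
$|\lambda|\leq\sup|f|/\cos(\theta_0/2)\leq\frac12$. The vector $e_3-\lambda c-\lambda'c'$ is
constant and is a positive multiple of $v(\theta_1)\times v(\theta_2)$. By (\ref{graph}), the
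mutual moment of the two lines is a positive multiple of
\[
W=\int_{\theta_1}^{\theta_2}\left(\frac{1+f\lambda}{1+f^2}+(\arctan f)'\lambda'\right)d\theta .
\]
We subtract the nonnegative term $(\arctan\lambda)'\lambda'$ from the integrand and integrate
by parts. This gives
\[
W\geq\int_{\theta_1}^{\theta_2}\left(\frac{1+f\lambda}{1+f^2}
+(\arctan f-\arctan\lambda)\,\lambda\right)d\theta
\geq\left(\frac35-\frac12\right)(\theta_2-\theta_1)>0 .
\]
So $\Gamma$ is self-avoiding and falls under case (a) of Theorem \ref{dichotomy}. It sweeps an
injective isometric immersion of the whole helicoid for which the conditions in Theorem
\ref{main} fail. If $f$ vanishes on an interval of length close to $\pi$, then $\Gamma$ contains
almost half a turn of a helicoid, and it has nonparallel lines at distance close to $\pi$.
Hence the constant in Theorem \ref{main} (c) and in Proposition \ref{distance} is sharp.
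\end{example}

The last example shows that properness does not force periodicity if sliding is allowed, or
if $\R^3$ is replaced by $H^3$.

\begin{example}\rm
a) By (\ref{adm}), the curve $\Gamma(t)=[r\mapsto te_3+t^2c'(t)+rc(t)]$ is $1$-admissible. Since
$\Gamma(t)$ lies in the plane $x_3=t$, it sweeps a properly embedded surface. Its sliding speed
is $-(t^2+2)$, so it does not repeat itself up to a translation.

\smallskip

b) Let $p:\R\to H^3$ be a unit speed curve with constant torsion $\alpha$ and arbitrary
curvature $k$ satisfying $0<k\leq\frac12$. Its binormal geodesics form an $\alpha$-admissible
curve, by \cite[Proposition 17]{AS}. Given $q\in H^3$, let $g(t)$ be the hyperbolic cosine of
the distance from $q$ to $p(t)$. In the hyperboloid model one sees that
$g''\geq(1-k)g\geq\frac12$, and that $|g'(t)|$ is the hyperbolic sine of the distance from $q$ to
the normal plane at $p(t)$. So the normal planes are pairwise disjoint and leave every compact
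set. Therefore the binormals sweep a properly embedded surface, whether or not $k$ is periodic.
\end{example}

\end{document}
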